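# Information and Computation of Regularized MLEs for Multivariate Hawkes Processes: A Dichotomy for Kernel Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the likelihood of a multivariate Hawkes process is always easy to maximize exactly when the data can carry only bounded information about the kernel. For a regular one-parameter kernel family containing arbitrarily fast kernels, three properties are equivalent: the likelihood of every network eventually has a single stationary point; the Fisher information on the kernel parameter is bounded over all networks of a given size, however many events they generate; and the kernels form the resolvent of a subordinator. The bound is explicit. With $K$ nodes and an exponential kernel of rate $\beta$, the efficient asymptotic variance for $\beta$ is never below $\beta/K$. The power-law, Rayleigh and gamma families fall on the other side. Their information can grow in proportion to the event rate, but a correctly specified bivariate model can have a false local maximum that reports nearly critical self-excitation where there is none. For power laws with infinite mean, false maxima occur on arbitrarily short intervals around the true exponent.

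## 1. Introduction

**MHPs.** A multivariate Hawkes process (MHP) models event streams that excite one another. A common specification has a baseline vector, an excitation matrix, and one base kernel with an unknown parameter $\beta$. The fitted matrix is read as a causal graph, and its diagonal as self-excitation.

**Consistency and computation.** Guo, Hu, Xu and Zhang (2018) prove that the regularized maximum likelihood estimator (MLE) is consistent for a broad class of kernels, naming the exponential, Rayleigh and power-law types. They also propose an algorithm, AA-iPALM, whose limit points are stationary. The first result concerns the global maximizer, and the second does not.

We ask which kernel families close this gap, and what it costs statistically to use one. The gap closes for all networks exactly for *resolvent families*. These are also exactly the families whose information on $\beta$ per unit time stays bounded as the network becomes busier.

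**The mechanism.** The recent events of a busy node reveal its intensity almost without noise. The model can therefore imitate the true kernel by a faster kernel combined with extra self-excitation.

In a resolvent family this imitation is exact, up to noise, for every faster kernel. The likelihood then has a shallow ridge, which limits information but does not obstruct ascent. In any other family the imitation fails at some intermediate speed and becomes accurate again at very high speed. The failure supplies information, and it also creates a barrier with a false maximum behind it.

**Related works.** Likelihood theory for MHPs, from Ogata (1978) to Clinet and Yoshida (2017) and Davis and Kresin (2026), treats global maximizers or score roots near the truth. Santos et al. (2021) observe numerically that the exponential likelihood is flat in the decay rate. Herrera-Marín (2026) bounds the information on the distance to criticality when the kernel shape is known. Kwan et al. (2024) obtain consistency from growing activity in a nonstationary model, whereas our bound concerns the stationary regime.

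Filimonov and Sornette (2015) report multiple likelihood maxima numerically. They also trace apparent criticality to outliers, regime shifts and wrong kernels, and Jung and Lee (2026) trace it to latent signals. In our examples the model is correct and fully observed.

For quadratic losses, uniqueness of stationary points is a classical topic in system identification (Åström and Söderström 1974). The direction used in Lemma 4 adapts the one of Hardt, Ma and Recht (2018), whose Fourier argument does not apply to the point process likelihood. The laws in a resolvent family are geometrically infinitely divisible in the sense of Klebanov et al. (1984). We know of no earlier version of the information bound or of the classification.

## 2. Problem settings

**MHPs and intensity processes.** Let $\{\phi_\beta:\beta>\beta_0\}$ be probability densities on $(0,\infty)$, and write $\dot\phi_\beta=\partial_\beta\phi_\beta$. For a point process $N_j$ and a process $X$, put

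$$(f*dN_j)(t)=\int_{(-\infty,t)}f(t-s)N_j(ds),\qquad (f*X)(t)=\int_0^\infty f(s)X(t-s)\,ds .$$

For $\theta=(\mu,\alpha,\beta)\in\Xi:=(0,\infty)^K\times[0,\infty)^{K\times K}\times(\beta_0,\infty)$, define

$$\lambda_i(t;\theta)=\mu_i+\sum_j\alpha_{ij}(\phi_\beta*dN_j)(t).$$

A *network* is a parameter $\theta^\star\in\Xi$ whose matrix $\alpha^\star$ is nonzero and has spectral radius below one. The data come from the stationary ergodic MHP with intensities $\lambda_i^\star=\lambda_i(\cdot;\theta^\star)$ and mean rates $\bar\lambda_i$. We write $a=\beta^\star$. Stationary processes without a time argument are evaluated at $0$.

**Corresponding MLEs.** Let $\hat\lambda_i$ be $\lambda_i$ computed from the events in $(0,t)$ only. For a fixed $C^2$ penalty $P$, set

$$\hat L_T^{reg}(\theta)=\sum_i\Big[\int_0^T\log\hat\lambda_i(t;\theta)\,N_i(dt)-\int_0^T\hat\lambda_i(t;\theta)\,dt\Big]-P(\theta).$$

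A set $\Theta=A\times B\subset\Xi$ containing $\theta^\star$ is *admissible* if $A$ is a compact convex set of pairs $(\mu,\alpha)$ and $B$ is a compact interval. The regularized MLE maximizes $\hat L_T^{reg}$ over $\Theta$. A point $\theta\in\Theta$ is *stationary* if $\nabla\hat L_T^{reg}(\theta)\cdot(\theta'-\theta)\le0$ for all $\theta'\in\Theta$.

**Divergence and information.** Let $k(x,y)=x\log(x/y)-x+y$. This function is nonnegative, jointly convex and homogeneous of degree one, and $k(x,y)\le(x-y)^2/y$. Define

$$D(\theta)=\sum_iD_i(\theta),\qquad D_i(\theta)=\mathbb E\,k\big(\lambda_i^\star,\lambda_i(0;\theta)\big),\qquad \mathcal I=\sum_i\mathbb E\Big[\frac{\nabla\lambda_i\nabla\lambda_i^\top}{\lambda_i}\Big]_{\theta=\theta^\star}.$$

The efficient information on $\beta$ per unit time is

$$J(\theta^\star)=\min\{w^\top\mathcal Iw: w_\beta=1\}=1/(\mathcal I^{-1})_{\beta\beta}.$$

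At an interior parameter, $\mathcal I^{-1}$ is the efficient asymptotic covariance at rate $\sqrt T$ (Ogata 1978).

**Resolvent families.** Let $\tilde\phi_\beta$ be the Laplace transform of $\phi_\beta$, and put $\psi_\beta=1/\tilde\phi_\beta-1$ on $(0,\infty)$. The family is *resolvent* if all the $\psi_\beta$ are proportional, that is, if

$$\tilde\phi_\beta(s)=\frac{\kappa(\beta)}{\kappa(\beta)+\psi(s)}$$

for some positive functions $\kappa$ and $\psi$. The exponential family has $\kappa(\beta)=\beta$ and $\psi(s)=s$. Section 5 gives heavy-tailed examples.

## 3. Information and stationary points

Assumptions 1–3 of Section 3.2 are in force throughout.

**Theorem 1 (Dichotomy).** *The following are equivalent.*

*(a) The family is resolvent.*

*(b) For every $K$ and $a$, $J$ is bounded over the $K$-node networks with $\beta^\star=a$.*

*(c) For every network and admissible $\Theta$, with probability tending to one, $\hat L_T^{reg}$ has exactly one stationary point.*

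*(d) For every network and admissible $\Theta$, all local maximizers of $\hat L_T^{reg}$ converge to $\theta^\star$ in probability.*

*The equivalence remains true if (b)–(d) are restricted to $K=2$.*

**Theorem 2 (Information bound).** *For a resolvent family, every $K$-node network satisfies*

$$w^\top\mathcal Iw\le K\|\phi_a\|_\infty,\qquad w:=\big(-\mu^\star,\ \mathrm{Id}-\alpha^\star,\ \kappa(a)/\kappa'(a)\big). \tag{1}$$

*With the supremum taken over $K$-node networks with $\beta^\star=a$,*

$$\lfloor K/2\rfloor\,\|\phi_a\|_2^2\ \le\ \Big(\frac{\kappa(a)}{\kappa'(a)}\Big)^2\sup J\ \le\ K\|\phi_a\|_\infty. \tag{2}$$

*For any other family, there are bivariate networks with a common $\beta^\star$ along which the event rate tends to infinity and $J$ grows at least in proportion to it.*

For the exponential family, (2) reads $\lfloor K/2\rfloor/(2a)\le\sup J\le K/a$.

The bound also affects the other parameters. By (1) and Cauchy–Schwarz, $z^\top\mathcal I^{-1}z\ge(z\cdot w)^2/(K\|\phi_a\|_\infty)$ for every $z$. At an interior parameter, each of $\log\kappa$, $\log\mu_i$, $\log(1-\alpha_{ii})$ and $\log\alpha_{ij}$ ($i\ne j$) therefore has efficient asymptotic variance at least $1/(K\|\phi_a\|_\infty)$.

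### 3.1 Preliminaries

The first proposition collects standard facts. Put $dM_i=dN_i-\lambda_i^\star dt$.

**Proposition 1.** *Let $f$ and $f_j$ be bounded and integrable.*

*(i) For every integer $q\ge1$, $\|f*dN_j\|_{L^q(\mathbb P)}\le C_q(\|f\|_1+\|f\|_q)$.*

*(ii) With $R=\sum_{l\ge0}(\alpha^\star)^l\phi_a^{*l}$,*

$$f*(dN_j-\bar\lambda_jdt)=\sum_if*R_{ji}*dM_i .$$

*The summands are centered and uncorrelated, with variances $\bar\lambda_i\|f*R_{ji}\|_2^2$.*

*(iii) If $u+\sum_jf_j*dN_j=0$ a.s. for a constant $u$, then $u=0$ and every $f_j=0$ a.e.*

For (i), the cluster representation of Hawkes and Oakes (1974) writes $|f|*dN_j$ as a Poisson sum over clusters. Cluster sizes have all moments, so Hölder's inequality bounds the $l$-th cumulant by $C\|f\|_l^l$. Part (ii) is the martingale representation of an MHP (Bacry et al. 2012). Part (iii) follows by taking variances, since $R$ has a convolution inverse.

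The second proposition comes from the theory of standard $p$-functions (Kingman 1972, Chapters 2 and 3).

**Proposition 2.** *Let $\Pi$ be a measure on $(0,\infty]$ with $\int(1-e^{-x})\Pi(dx)<\infty$. Then $1/\big(s+\int(1-e^{-sx})\Pi(dx)\big)$ is the Laplace transform of a continuous function $\chi:[0,\infty)\to(0,1]$ with $\chi(0)=1$ and $\chi(x+y)\ge\chi(x)\chi(y)$.*

### 3.2 General assumptions and key lemmas

The lemmas are proved in Appendix A.

**Assumption 1 (Regularity).** *$\phi_\beta(t)$ is $C^2$ in $\beta$. On each compact interval of $\beta$, one bounded integrable function $\bar\phi$ dominates $\phi_\beta$, $|\partial_\beta\phi_\beta|$ and $|\partial_\beta^2\phi_\beta|$.*

**Assumption 2 (Identifiability).** *The map $\beta\mapsto\phi_\beta\in L^1$ is injective, and $\dot\phi_\beta\neq0$ in $L^1$ for every $\beta$.*

These two assumptions let us pass between the sample and the population.

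**Lemma 1.** *$D$ is $C^2$, vanishes only at $\theta^\star$, and has $\nabla^2D(\theta^\star)=\mathcal I\succ0$. For some constant $\ell$, the function $T^{-1}\hat L_T^{reg}$ and its first two derivatives converge in probability to those of $\ell-D$, uniformly on compact subsets of $\Xi$.*

The last assumption says that the family contains arbitrarily fast kernels.

**Assumption 3 (Concentration).** *For every $\epsilon>0$, $\int_\epsilon^\infty\phi_\beta\to0$ as $\beta\to\infty$.*

It follows that, for bounded integrable $f$ and $\beta\to\infty$,

$$\phi_\beta*f\to f\ \text{ in }L^1\text{ and }L^2,\qquad \phi_\beta*dN_j\to0\ \text{ in probability}. \tag{3}$$

For the second limit, the interval $[-\epsilon,0)$ contains an event with probability at most $\bar\lambda_j\epsilon$, and earlier events contribute $\bar\lambda_j\int_\epsilon^\infty\phi_\beta$ in mean.

**Lemma 2.** *(i) $\phi_a\in\operatorname{span}\{\phi_b,\phi_b*\phi_a\}$ if and only if $\psi_b=p\psi_a$ for some $p>0$. In that case*

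$$\phi_a=p\phi_b+(1-p)\,\phi_b*\phi_a. \tag{4}$$

*(ii) The family is resolvent if and only if $\dot\phi_\beta\in\operatorname{span}\{\phi_\beta,\phi_\beta*\phi_\beta\}$ for all $\beta$. In that case $\kappa'>0$ and*

$$\dot\phi_\beta=(\kappa'/\kappa)(\phi_\beta-\phi_\beta*\phi_\beta). \tag{5}$$

*(iii) In a resolvent family, $\psi$ is the Laplace exponent of a subordinator with positive drift. Each kernel equals $\|\phi_\beta\|_\infty\chi$ a.e., for a function $\chi$ as in Proposition 2.*

The next estimate is free of both $\mu^\star$ and $\alpha^\star$.

**Lemma 3 (Main lemma).** *For a resolvent family, every node of every network satisfies*

$$\mathbb E\big[(\phi_a*dM_i)^2/\lambda_i^\star\big]\le\|\phi_a\|_\infty .$$

Resolvent families also have an explicit direction in which $D$ decreases.

**Lemma 4.** *Suppose the family is resolvent. For $\theta=(\mu,\alpha,b)\in\Xi$, let $p=\kappa(a)/\kappa(b)$ and*

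$$v(\theta)=\Big(p(\mu^\star-\mu),\ p(\alpha^\star-\alpha),\ \frac{\kappa(a)-\kappa(b)}{\kappa'(b)}\Big).$$

*Then $-\nabla D(\theta)\cdot v(\theta)\ge\min\{p,\tfrac12\}\,D(\theta)$.*

For the other families we construct barriers. A point $\theta^\circ\in\Xi$ is *cut off at $b$* if $a<b<\beta^\circ$ and

$$D(\theta^\circ)<\inf\{D(\theta):\theta\in\Xi,\ \beta=b\}.$$

**Lemma 5.** *Let $\theta^\circ$ be cut off at $b$, and let $\Theta\subset\Xi$ be any compact set containing it. There are $\zeta>0$ and a neighborhood $O$ of $\theta^\circ$ in $\Theta$, both independent of $T$, such that the following hold with probability tending to one.*

*(i) Every maximizer of $\hat L_T^{reg}$ on $\Theta\cap\{\beta\ge b\}$ has $\beta>b$, and so is a local maximizer on $\Theta$.*

*(ii) A sequence in $\Theta$ stays in $\{\beta>b\}$ if it starts in $O$, never falls below its initial objective value, and moves $\beta$ by at most $\zeta$ per step.*

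*Moreover, for each $\underline\mu>0$, the set $\{\theta\in\Xi:\min_i\mu_i\ge\underline\mu,\ \beta\ge b,\ D(\theta)\le D(\theta^\circ)\}$ is compact.*

The last statement shows that the false optimum of $D$ persists when the upper bounds on the parameters are removed.

### 3.3 Proof of Theorems 1 and 2

Steps 1 and 2 prove Theorem 2, and with it the equivalence of (a) and (b). Steps 3 and 4 treat (c) and (d).

Both converses use the *pair network* with activity $n$. It has nodes $0$ and $1$, with $\mu^\star=(1,n)$, $\alpha^\star_{10}=n$, and all other entries zero. Thus $N_0$ is a unit Poisson process and

$$\lambda_1^\star=nZ,\qquad Z:=1+\phi_a*dN_0,\qquad \mathbb EZ=2.$$

Given $N_0$, the process $N_1$ is Poisson, so

$$\mathbb E[\phi_\beta*dN_1\mid N_0]=n\,\phi_\beta*Z,\qquad \operatorname{Var}(\phi_\beta*dN_1\mid N_0)=n\,\phi_\beta^2*Z. \tag{6}$$

**Step 1: The upper bound on information.** Suppose the family is resolvent. By (5), the derivative of $\lambda_i$ at $\theta^\star$ along the vector $w$ in (1) is

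$$-\mu_i^\star+\phi_a*dN_i-\sum_j\alpha^\star_{ij}\,\phi_a*\phi_a*dN_j=\phi_a*dN_i-\phi_a*\lambda_i^\star=\phi_a*dM_i .$$

Summing Lemma 3 over the nodes gives (1), and hence the upper bound in (2).

**Step 2: Lower bounds on information.** In the pair network, consider a direction whose $\beta$-coordinate is $1$ and whose $(\mu_1,\alpha_{10},\alpha_{11})$-coordinates are $(nu,np,q)$. Setting the other coordinates to zero removes the contribution of node $0$. By (6),

$$J=\min_{u,p,q\in\mathbb R}\Big\{n\,\mathbb E\frac{\big(u+q+(\dot\phi_a+p\phi_a+q\,\phi_a*\phi_a)*dN_0\big)^2}{Z}+q^2\,\mathbb E\frac{\phi_a^2*Z}{Z}\Big\}. \tag{7}$$

If the family is not resolvent, Lemma 2(ii) provides an $a$ with $\dot\phi_a\notin\operatorname{span}\{\phi_a,\phi_a*\phi_a\}$. The minimum of the first expectation is a squared distance to a finite-dimensional subspace of $L^2(Z^{-1}d\mathbb P)$. It does not depend on $n$, and it is positive by Proposition 1(iii). So $J$ is at least a positive multiple of $n$, while the event rate is $1+2n$.

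If the family is resolvent, (5) shows that minimizing the first expectation over $(u,p)$ gives $Q_0(q-\kappa'/\kappa)^2$. Here $Q_0>0$, because $\phi_a*\phi_a$ is not a multiple of $\phi_a$. Hence

$$\lim_{n\to\infty}(\kappa/\kappa')^2J=\mathbb E[(\phi_a^2*Z)/Z]\ge\|\phi_a\|_2^2,$$

since $\mathbb E[Z(-x)/Z(0)]\ge\exp\mathbb E\log\big(Z(-x)/Z(0)\big)=1$.

Now take $\lfloor K/2\rfloor$ independent pairs, adding an isolated node if $K$ is odd. In the contribution of each target node, conditioning on its own pair replaces the other regressors by constants. By Jensen's inequality, that contribution is at least (7). This proves the lower bound in (2).

**Step 3: (a) implies (c) and (d).** On an admissible $\Theta$, the field $v$ of Lemma 4 is bounded and $p$ is bounded away from zero. Also $\theta+\tau v(\theta)\in\Theta$ for small $\tau>0$, since both blocks of $v$ point toward $\theta^\star$. Every stationary point therefore satisfies $\nabla\hat L_T^{reg}\cdot v\le0$, and Lemma 4 gives

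$$D(\theta)\le C\sup_\Theta\|T^{-1}\nabla\hat L_T^{reg}+\nabla D\|.$$

By Lemma 1 and compactness, all stationary points converge to $\theta^\star$ in probability. This gives (d).

Lemma 1 also provides a fixed convex neighborhood of $\theta^\star$ in $\Theta$ on which $\hat L_T^{reg}$ is strictly concave with probability tending to one. Such a neighborhood contains at most one stationary point. The regularized MLE is stationary, so (c) follows.

**Step 4: If (a) fails, so do (c) and (d).** Choose $a<b$ such that $\psi_a$ and $\psi_b$ are not proportional, and use the pair network.

We first find points with $D=o(n)$. Keep the true baseline and row of node $0$, and take $\mu_1=2\epsilon n$, $\alpha_{10}=0$, $\alpha_{11}=1-\epsilon$ and $\beta=b'$. The bound $k(x,y)\le(x-y)^2/y$ and (6) give

$$\frac Dn\le\frac1{2\epsilon}\Big(\|\phi_a-(1-\epsilon)\phi_{b'}*\phi_a\|_2^2+\frac2n\|\phi_{b'}\|_2^2\Big).$$

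By (3), the right side tends to zero as $n\to\infty$, then $b'\to\infty$, then $\epsilon\to0$. A diagonal choice gives points $\theta_n^\circ$ with $\beta_n^\circ\to\infty$ and $D(\theta_n^\circ)=o(n)$.

Next, consider any sequence of parameters with $\beta\ge b$ and $D=o(n)$. Put $(u,p,q)=(\mu_1/n,\alpha_{10}/n,\alpha_{11})$ and

$$Y=n^{-1}\mathbb E[\lambda_1\mid N_0]=u+q+(p\phi_\beta+q\,\phi_\beta*\phi_a)*dN_0 .$$

Two applications of Jensen's inequality give

$$D/n\ge\mathbb E\,k(Z,Y)\ge k(2,u+p+2q).$$

Thus $u+p+2q\to2$. Pass to a subsequence on which $(u,p,q)\to(\bar u,\bar p,\bar q)$ and $\beta\to\bar\beta\in[b,\infty]$. Then $Y$ converges in probability, and Fatou's lemma shows that its limit is $Z$. Proposition 1(iii) leaves two cases.

- If $\bar\beta<\infty$, then $\phi_a=\bar p\phi_{\bar\beta}+\bar q\,\phi_{\bar\beta}*\phi_a$. By Lemma 2(i), $\psi_{\bar\beta}$ is proportional to $\psi_a$.
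- If $\bar\beta=\infty$, then (3) gives $Z=\bar u+\bar q+\bar q\,\phi_a*dN_0$. Hence $\bar q=1$ and $\bar u=0$, and then $\bar p=0$.

In particular $\bar\beta\ne b$. It follows that $\liminf_nn^{-1}\inf_{\beta=b}D>0$, so $\theta_n^\circ$ is cut off at $b$ for large $n$.

Fix such an $n$ and an admissible $\Theta$ containing $\theta_n^\circ$. By Lemma 5, with probability tending to one there is a local maximizer with $\beta>b$. The regularized MLE is consistent by Lemma 1, so it is a second stationary point. Both (c) and (d) fail. ∎

## 4. Consequences for local algorithms

**Global convergence.** For a resolvent family, Theorem 1(c) upgrades a stationarity guarantee, such as the one Guo et al. (2018, Theorem 2) give for AA-iPALM.

**Corollary 1.** *Suppose the family is resolvent and $\Theta$ is admissible. With probability tending to one, every sequence in $\Theta$ whose limit points are stationary converges to the regularized MLE.*

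**False self-excitation.** Call a family *transversal* if no two of the $\psi_\beta$ are proportional. For such a family we can say what the false maximum reports.

**Theorem 3.** *Suppose the family is transversal, and fix $a<b$ and $\epsilon>0$. For every sufficiently large $n$, the pair network has a point $\theta^\circ$ cut off at $b$ with the following property. On every compact $\Theta\subset\Xi$ containing $\theta^\circ$, with probability tending to one, $\hat L_T^{reg}$ has a local maximizer satisfying*

$$|\alpha_{11}-1|<\epsilon,\qquad \alpha_{10}<\epsilon\,\alpha_{10}^\star,\qquad \mu_1<\epsilon\,\mu_1^\star .$$

The true network has no self-excitation and has spectral radius zero. The false maximum nearly erases its only edge and reports an almost critical node.

*Proof.* By transversality, only the second case of Step 4 can occur. Hence, for large $n$, the three inequalities hold at every point with $\beta\ge b$ and $D\le D(\theta_n^\circ)+1$. By Lemma 1, the maximizer in Lemma 5(i) is such a point with probability tending to one. ∎

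**Short parameter intervals.** Theorem 3 uses a very fast kernel, so one might hope to avoid it by restricting $\beta$. This hope fails for the power-law family

$$\phi_\beta(t)=(\beta-1)c^{\beta-1}(t+c)^{-\beta},\qquad\beta>1, \tag{8}$$

where $c>0$ is fixed.

**Theorem 4.** *For the family (8), let $1<a<b<b'<2$ with $b<2a-1$, and let*

$$K>1+\frac{2b'-1}{2a-2}.$$

*There are a $K$-node network with $\beta^\star=a$ and a point $\theta^\circ$ with $\beta^\circ=b'$ that is cut off at $b$.*

The proof is in Appendix B. Since $b'$ can be arbitrarily close to $a$, every interval around an exponent $a\in(1,2)$ admits a network with a false local maximizer, possibly at the upper endpoint. Three nodes suffice when $a>3/2$.

Six nodes suffice whenever $1.3\le a<b'<2$. This covers the dimension and the fitted exponents, $1.36$ and $1.44$, of the order book study in Guo et al. (2018). It does not imply that those particular estimates are false maxima.

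**Trapping.** Convergence proofs for PALM-type methods rest on an inequality of the form

$$\rho\sum_{l<m}\|\theta^{l+1}-\theta^l\|^2\le\hat L_T^{reg}(\theta^m)-\hat L_T^{reg}(\theta^0).$$

By Lemma 1, the right side is at most a constant times $T$ with probability tending to one. If $\rho/T$ exceeds a suitable constant, the run meets the conditions of Lemma 5(ii). It then stays behind the barrier from every start in a fixed open set.

**Remark.** Using unnormalized kernels only rescales $\alpha$ by a function of $\beta$. This changes neither $J$ nor the property of being cut off. Our results concern one base kernel with a scalar parameter, and the converse statements make no claim about $K=1$.

## 5. Examples

### 5.1 Resolvent families

Every bounded completely monotone density $\varphi$ belongs to a resolvent family. To see this, put $\psi=1/\tilde\varphi-1$. A nonzero function is Stieltjes exactly when its reciprocal is a complete Bernstein function (Schilling et al. 2012, Theorem 7.3). Applying this twice shows that $1/(\kappa+\psi)$ is the transform of a completely monotone function $u_\kappa$, with $u_\kappa(0+)=\varphi(0+)$.

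The identity $u_\eta-u_\kappa=(\kappa-\eta)u_\eta*u_\kappa$ gives, for $\kappa>\eta>0$,

$$|\partial_\kappa^lu_\kappa|=l!\,u_\kappa^{*(l+1)}\le l!\,(\kappa-\eta)^{-l}u_\eta .$$

Hence $\phi_\kappa=\kappa u_\kappa$ satisfies Assumption 1. Assumptions 2 and 3 follow from its transform, and $\phi_1=\varphi$. In particular, each single power-law kernel lies in a family covered by (1) and Corollary 1.

### 5.2 Transversal families

The following families satisfy Assumptions 1–3 by direct differentiation.

**Power law.** Suppose that $\psi_b=p\psi_a$ in the family (8), with $a<b$. Stochastic ordering gives $p<1$, and iterating (4) gives $\phi_a=p\sum_{l\ge1}(1-p)^{l-1}\phi_b^{*l}$. The right side has a finite moment of order $a-1$ and the left side does not. So (8) is transversal.

**Rayleigh and gamma.** Consider a scale family with finite mean. If two members have proportional $\psi_\beta$, then $\psi_a(xs)=p\psi_a(s)$ for some $x<1$. As $s\downarrow0$, the ratio $\psi_a(s)/s$ tends to the mean, so $p=x$. Iterating shows that this ratio is constant, so the kernel is exponential. The Rayleigh family and the gamma families of fixed shape greater than one are therefore transversal.

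# Appendices

## A. Additional proofs for Section 3

### A.1 Proof of Lemma 1

Fix a compact $\Theta\subset\Xi$, and put

$$X=1+\sum_j\bar\phi*dN_j,\qquad X_0(t)=\sum_j\int_{(-\infty,0]}\bar\phi(t-s)N_j(ds).$$

By Proposition 1(i), $X$ has all moments and $X_0(t)\to0$ in $L^2$.

On $\Theta$, the functions $\lambda_i$ and $\log\lambda_i$ and their first two derivatives are bounded by $CX^2$. Hence $D$ is $C^2$, and differentiation gives $\nabla^2D(\theta^\star)=\mathcal I$.

Replacing $\lambda_i$ by $\hat\lambda_i$ changes each of these functions by at most $CX^2X_0$. Since $\lambda_i^\star\le CX$ (enlarge $\Theta$ to contain $\theta^\star$), the expected uniform error in the normalized likelihood and its derivatives is at most

$$\frac CT\int_0^T\mathbb E[X(t)^3X_0(t)]\,dt\to0.$$

For the untruncated likelihood, apply the ergodic theorem in the Banach space $C(\Theta)$ to the contributions of successive unit intervals, and to their derivatives. The final incomplete interval and the penalty contribute $O_{\mathbb P}(1/T)$. This proves the convergence, with $\ell=\sum_i\mathbb E[\lambda_i^\star\log\lambda_i^\star-\lambda_i^\star]$.

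If $D(\theta)=0$, Proposition 1(iii) gives $\mu=\mu^\star$ and $\alpha\phi_\beta=\alpha^\star\phi_a$. Integrating gives $\alpha=\alpha^\star$, and then $\beta=a$ by Assumption 2.

Similarly, $w^\top\mathcal Iw=0$ gives $w_\mu=0$ and $w_\alpha\phi_a+w_\beta\alpha^\star\dot\phi_a=0$. Since $\int\dot\phi_a=0$, we get $w_\alpha=0$ and then $w_\beta=0$. ∎

### A.2 Proof of Lemma 2

(i) Integrating $\phi_a=p\phi_b+q\,\phi_b*\phi_a$ gives $q=1-p$. After taking transforms and dividing by $\tilde\phi_a\tilde\phi_b$, identity (4) is equivalent to $\psi_b=p\psi_a$. Both functions are positive, so $p>0$.

(ii) Since $\int\dot\phi_\beta=0$, membership in the span means that $\dot\phi_\beta=x(\beta)(\phi_\beta-\phi_\beta*\phi_\beta)$ for a scalar $x(\beta)$. In transforms, this says that $\partial_\beta\log\psi_\beta(s)=-x(\beta)$ for all $s$. It holds for every $\beta$ exactly when the $\psi_\beta$ are proportional, and then $x=\kappa'/\kappa$. Assumption 2 gives $\kappa'\ne0$, and Assumption 3 gives $\kappa(\beta)\to\infty$. So $\kappa'>0$.

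(iii) The function $\psi=\lim_{\beta\to\infty}\kappa(\beta)(1-\tilde\phi_\beta)$ is a pointwise limit of Bernstein functions, so it is a Bernstein function (Schilling et al. 2012, Chapter 3). As $\psi(0+)=0$, we can write

$$\psi(s)=\sigma s+\int_{(0,\infty)}(1-e^{-sx})\,\Pi_0(dx).$$

The bound $s\tilde\phi_\beta(s)\le\|\phi_\beta\|_\infty$, with $s\to\infty$, forces $\sigma>0$. Apply Proposition 2 to $\Pi_0/\sigma$ together with an atom of mass $\kappa/\sigma$ at infinity. This gives $\phi_\beta=(\kappa/\sigma)\chi$ a.e. ∎

### A.3 Proof of Lemma 3

Use the version $\phi_a=\|\phi_a\|_\infty\chi$. For $s\le0$, define

$$W_s=\int_{(-\infty,s]}\phi_a(-x)M_i(dx),\qquad \Lambda_s=\mu_i^\star+\sum_j\alpha_{ij}^\star\int_{(-\infty,s)}\phi_a(-x)N_j(dx).$$

The process $W$ is a square-integrable martingale that tends to zero in $L^2$ as $s\to-\infty$. The process $\Lambda$ is adapted, left-continuous, nondecreasing and at least $\mu_i^\star$. Almost surely, $W_0=(\phi_a*dM_i)(0)$ and $\Lambda_0=\lambda_i^\star(0)$.

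Supermultiplicativity gives $\phi_a(-x)\ge\chi(-s)\phi_a(s-x)$ for $x<s$. Together with $\chi\le1$, this yields

$$\Lambda_s\ge\chi(-s)\lambda_i^\star(s). \tag{9}$$

For $s<t\le0$, monotonicity of $\Lambda$ and the martingale isometry give

$$\mathbb E\frac{W_t^2}{\Lambda_t}\le\mathbb E\frac{W_t^2}{\Lambda_s}=\mathbb E\frac{W_s^2}{\Lambda_s}+\mathbb E\int_s^t\frac{\phi_a(-x)^2\lambda_i^\star(x)}{\Lambda_s}\,dx .$$

Sum over an equally spaced grid on $(-\infty,0]$ and let the mesh tend to zero. The integrands are dominated by $\phi_a(-x)^2\lambda_i^\star(x)/\mu_i^\star$. By (9),

$$\mathbb E\frac{W_0^2}{\Lambda_0}\le\mathbb E\int_{-\infty}^0\frac{\phi_a(-x)^2\lambda_i^\star(x)}{\Lambda_x}\,dx\le\int_0^\infty\frac{\phi_a^2}{\chi}=\|\phi_a\|_\infty .\qquad∎$$

### A.4 Proof of Lemma 4

Fix a node $i$ and drop its index. Put

$$\lambda=\lambda(\cdot;\theta),\qquad\lambda^\flat=\lambda(\cdot;\mu^\star,\alpha^\star,b),\qquad U=\lambda^\star-\lambda,\qquad V=\nabla\lambda\cdot v.$$

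Then $-\nabla D_i\cdot v=\mathbb E[UV/\lambda]$. All expectations below are finite by Proposition 1(i). Identities (4) and (5) give, respectively,

$$\lambda^\star=p\lambda^\flat+(1-p)\,\phi_b*\lambda^\star,\qquad \lambda+V=p\lambda^\flat+(1-p)\,\phi_b*\lambda. \tag{10}$$

*Case $p\le1$.* By (10) and two applications of joint convexity,

$$k(\lambda^\star,\lambda+V)\le(1-p)\,k(\phi_b*\lambda^\star,\phi_b*\lambda)\le(1-p)\,\phi_b*k(\lambda^\star,\lambda).$$

Convexity in the second argument gives $k(\lambda^\star,\lambda+V)\ge k(\lambda^\star,\lambda)-UV/\lambda$. Taking expectations and using stationarity, we obtain $\mathbb E[UV/\lambda]\ge pD_i$.

*Case $p>1$.* Put $q=1-1/p\in(0,1)$. Identity (4), with $a$ and $b$ exchanged, shows that $\lambda\ge q\,\phi_a*\lambda$. By (10), $V=U-(1-p)\phi_b*U$. Then (4) gives $\phi_a*V=p\,\phi_b*U$, so $V-U=q\,\phi_a*V$. By Cauchy–Schwarz,

$$(V-U)^2\le q^2(\phi_a*\lambda)\big(\phi_a*(V^2/\lambda)\big)\le\lambda\,\big(\phi_a*(V^2/\lambda)\big).$$

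Hence $\mathbb E[(V-U)^2/\lambda]\le\mathbb E[V^2/\lambda]$. Expanding the square gives $2\mathbb E[UV/\lambda]\ge\mathbb E[U^2/\lambda]\ge D_i$.

Summing over the nodes completes the proof. ∎

### A.5 Proof of Lemma 5

By continuity and compactness, we can choose $\zeta,\epsilon>0$ and $O\subset\{\beta>b+\zeta\}$ such that $D\ge\sup_OD+\epsilon$ on the strip $\Theta\cap\{b\le\beta\le b+\zeta\}$. By Lemma 1, with probability tending to one, every value of $\hat L_T^{reg}$ on the strip is below every value on $O$. This proves (i). A sequence as in (ii) can neither enter the strip nor jump over it.

For the last statement, $D_i\ge k(\bar\lambda_i,\mu_i+\sum_j\alpha_{ij}\bar\lambda_j)$, so $(\mu,\alpha)$ is bounded on the set. Suppose a sequence in the set tends to $(\mu,\alpha,\infty)$. By (3), $\lambda_i\to\mu_i$ in probability. Fatou's lemma then gives $\liminf D\ge D(\mu,0,b)>D(\theta^\circ)$, a contradiction. The set is therefore bounded, and it is closed. ∎

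## B. Proof for Section 4

### B.1 Proof of Theorem 4

Put $r=K-1$ and label the nodes $0,\dots,r$. The network is a chain with parameters $\delta\in(0,\frac12)$, $u>0$ and $n>0$, chosen in this order. Node $0$ is a unit Poisson process. For $j\ge1$, set

$$\mu_j^\star=\delta un^j,\qquad\alpha^\star_{jj}=1-\delta,\qquad\alpha^\star_{j,j-1}=\delta n,$$

with all other entries zero. The spectral radius is $1-\delta$, and $\bar\lambda_j=(1+ju)n^j$.

Define the bounded probability density $h=\delta\sum_{l\ge1}(1-\delta)^{l-1}\phi_a^{*l}$. Let $h_j=h^{*j}$, where $h_0$ is the unit mass at zero. By the branching structure, the mean measure of $N_j$ given $N_0$ is $n^j(ju+h_j*dN_0)\,dt$ for $j\ge1$. Consequently,

$$\mathbb E[\lambda_r^\star\mid N_0]=n^r(m+H),\qquad m:=1+ru,\qquad H:=h_r*(dN_0-dt)\ge-1.$$

For every $\theta$ with $\beta=b$, we also have

$$\mathbb E[\lambda_r(0;\theta)\mid N_0]\in\mathcal V:=\operatorname{span}\{1,\ \phi_b*h_j*dN_0:0\le j\le r\}. \tag{11}$$

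Let $d$ be the $L^2$ distance from $h_r$ to $\operatorname{span}\{\phi_b*h_j:0\le j\le r\}$. By the Poisson isometry, $d$ is also the distance from $H$ to $\mathcal V$. Let $e=\|h_r-\phi_{b'}*h_r\|_2$. Neither $d$ nor $e$ depends on $u$ or $n$.

**Step 1: $d>8e$ for small $\delta$.** For $1<\beta<2$, the tail $(1+t/c)^{1-\beta}$ of (8) gives the standard expansion

$$1-\tilde\phi_\beta(i\omega)\sim c_\beta(i\omega)^{\beta-1}\quad(\omega\downarrow0),\qquad c_\beta=\Gamma(2-\beta)c^{\beta-1}. \tag{12}$$

Put $\gamma=a-1$ and $\omega_0=(\delta/c_a)^{1/\gamma}$, and note that $\tilde h=\delta\tilde\phi_a/(1-(1-\delta)\tilde\phi_a)$.

By (12) and the Riemann–Lebesgue lemma, $1-\operatorname{Re}\tilde\phi_a(i\omega)\ge C^{-1}\min\{|\omega|^\gamma,1\}$. Hence

$$|\tilde h(i\omega)|\le\begin{cases}\min\{1,C(\omega_0/|\omega|)^\gamma\},&|\omega|\le1,\\ C\delta\,|\tilde\phi_a(i\omega)|,&|\omega|>1.\end{cases}$$

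The hypothesis on $K$ says that $2r\gamma>2b'-1$. By Plancherel's theorem,

$$e^2\le C\int_0^1\omega^{2b'-2}\min\{1,(\omega_0/\omega)^{2r\gamma}\}\,d\omega+C\delta^{2r}=O(\omega_0^{2b'-1}).$$

To bound $d$ from below, replace $h_r$ by $h_r-\phi_b*h_r$, which does not change its distance to the span. Restrict the Plancherel integral to $\omega=\omega_0x$ with $x\in[1,2]$, and allow complex coefficients. With $S(x)=1/(1+(ix)^\gamma)$, expansion (12) gives the uniform limits, as $\delta\to0$,

$$\omega_0^{1-b}(1-\tilde\phi_b)\tilde h^r\to c_b(ix)^{b-1}S^r,\qquad \tilde\phi_b\tilde h^j\to S^j\quad(0\le j\le r).$$

These $r+2$ limits are linearly independent. Indeed, after multiplication by $S^{-r}$, the last $r+1$ form a basis of the polynomials of degree at most $r$ in $x^\gamma$, while $1<(b-1)/\gamma<2$. The Gram matrices therefore converge to a nonsingular matrix, and $d^2\ge C^{-1}\omega_0^{2b-1}$.

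Since $b<b'$, we have $e/d\to0$. Fix $\delta$ such that $d>8e$.

**Step 2: A lower bound on the slice $\beta=b$.** A dense subspace of a Hilbert space has dense intersection with every closed subspace of finite codimension. So there is a bounded function $G$ of $N_0$ such that

$$G\perp\mathcal V,\qquad\mathbb EG^2=1,\qquad\mathbb E[GH]\ge d/2.$$

Fix $u$ so large that $m\ge\max\{2,\ \mathbb E[HG^2],\ d\|G\|_\infty/4\}$. Put $\eta=d/(8m)$, so that $|\eta G|\le\frac12$.

For $g>-1$, the inequality $k(x,(1+g)y)\ge0$ reads $k(x,y)\ge x\log(1+g)-gy$. Apply it with $g=\eta G$. By (11), $\mathbb E[G\lambda_r(0;\theta)]=0$ whenever $\beta=b$. Since $\log(1+g)\ge g-g^2$ for $|g|\le\frac12$, we obtain, for every $n$,

$$n^{-r}\inf_{\beta=b}D\ \ge\ \mathbb E[(m+H)\log(1+\eta G)]\ \ge\ \frac{\eta d}2-2m\eta^2=\frac{d^2}{32m}. \tag{13}$$

**Step 3: A better point at $\beta=b'$.** Choose $\epsilon\in(0,1)$ such that

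$$e_\epsilon:=\|h_r-(1-\epsilon)\phi_{b'}*h_r\|_2<d/8.$$

Let $\theta^\circ$ have $\beta^\circ=b'$, $\mu_j^\circ=\bar\lambda_j$ for $j<r$, and $\mu_r^\circ=\epsilon\bar\lambda_r$. Set $\alpha^\circ_{rr}=1-\epsilon$, with all other entries zero.

In Proposition 1(ii), $R_{ji}$ equals $n^{j-i}$ times a finite measure that does not depend on $n$, and $R_{j0}=n^jh_j$. After division by $n^j$, the summand with index $i\ge1$ has variance $O(n^{-i})$. Hence, for bounded integrable $f$,

$$n^{-j}f*dN_j\to ju\int f+f*h_j*dN_0\qquad\text{in }L^2\text{ as }n\to\infty.$$

For $j<r$, it follows that $D_j(\theta^\circ)\le\operatorname{Var}(\lambda_j^\star)/\bar\lambda_j=O(n^j)$. For the last node, we have the $L^2$ limits

$$n^{-r}\lambda_r^\star\to m+H,\qquad n^{-r}\lambda_r(0;\theta^\circ)\to m+(1-\epsilon)\,\phi_{b'}*H\ \ge\ m/2 .$$

Also $n^{-r}\lambda_r(0;\theta^\circ)\ge\epsilon m$ for every $n$. The bound $k(x,y)\le(x-y)^2/y$ and uniform integrability now give

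$$\limsup_{n\to\infty}n^{-r}D(\theta^\circ)\le\frac{2e_\epsilon^2}{m}<\frac{d^2}{32m}.$$

Comparing with (13), we conclude that $\theta^\circ$ is cut off at $b$ for all large $n$. ∎
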